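\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{A Quadratic Threshold for Tractable Safe Exploration\\ in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An explorer is safe, in the sense of Moldovan and Abbeel, if under its belief about the dynamics it can eventually return home with high probability. They showed that this is NP-hard to decide, and gave an efficient sufficient condition with no guarantee of optimality. We determine how precise a belief must be for the difficulty to disappear. Consider a Markov decision process with $n$ states and a known set of possible transitions, each with a probability that is known as precisely as under a Dirichlet count of $\alpha$. If $\alpha$ exceeds $n^2$ by a logarithmic factor, we compute in polynomial time an explorer that is guaranteed safe and nearly optimal among all safe explorers, including those that learn. This requires fixed nonnegative bonuses and the option of waiting at home. It allows arbitrary correlations and needs no bound on the time to return. The exponent $2$ is optimal unless $\mathrm{P}=\mathrm{PSPACE}$: with $\alpha\ge n^{2-\eps}$, no polynomial-time algorithm can tell whether the best return probability is nearly zero or nearly one, even for independent Beta beliefs and two actions per state. For stationary return policies and independent beliefs the critical exponent is $1$, unless $\mathrm{P}=\mathrm{NP}$.
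\end{abstract}

\section{Introduction}

A driver who has crossed the same mountains for years plans a trip as though she knew the roads exactly. A newcomer has a harder problem. Each pass is dangerous the first time and easier afterwards, so he must decide which passes are worth learning, and the answer depends on the trips he may have to make later. Somewhere between these two drivers lies an amount of experience after which it is safe, and costs almost nothing, to plan with one's best estimate.

We ask where that point lies in a Markov decision process (MDP). \citet{MA12} call an explorer safe if, on being recalled, it can return home with a prescribed probability under its belief. They proved that safety is NP-hard to decide, using a belief whose correlations encode a formula. They showed that the MDP with the mean transition probabilities can misjudge safety, and they gave an efficient but conservative correction to it. This leaves open whether the problem is hard for the beliefs that come from counting transitions, and whether enough data makes nearly optimal safe exploration tractable. The usual simulation bounds do not give a satisfactory answer. They grow with the horizon, and a safe return may take exponentially long.

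Our first contribution is a hardness theorem for beliefs that are independent and very concentrated. Suppose that every uncertain action is a coin with its own $\mathrm{Beta}(\alpha,\alpha)$ belief, as after $\alpha-1$ observations of each outcome. Even when $\alpha\ge n^{2-\eps}$, distinguishing almost certain return from almost certain loss is PSPACE-hard under polynomial-time Turing reductions (Theorem~\ref{th:hard}). The reason is that about $\sqrt\alpha$ states, each with an uncertainty of about $1/\sqrt\alpha$, together form something worth learning.

Our second contribution is the matching positive result. Suppose that the possible transitions are known and that each has the precision of a count somewhat above $n^2$. Then the mean MDP determines the least achievable risk up to a factor $1+\eps$, whatever the correlations (Theorem~\ref{th:mean}). If bonuses are fixed and nonnegative and the explorer can wait at home, this gives exactly safe and nearly optimal exploration at every discount factor (Theorem~\ref{th:explore}). For the return problem under Dirichlet beliefs with counts at least one, no data about fatal transitions is needed, at the price of a factor $1+1/e$ (Theorem~\ref{th:rare}).

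A third contribution is the trade-off below the threshold, and a second threshold for policies that do not learn. For independent beliefs, planning in the mean MDP approximates the least risk with the best exponent that any efficient algorithm can achieve. Table~\ref{tab} gives the statement and its assumptions.

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\hline
Return policies & Factor from the mean MDP & Impossible in polynomial time & Threshold\\
\hline
All & $\exp(O(n/\sqrt\alpha))$ & $\exp(n^{1-\eps}/\sqrt\alpha)$ & $\alpha\approx n^2$\\
Stationary & $\exp(O(n/\alpha))$ & $\exp(n^{1-\eps}/\alpha)$ & $\alpha\approx n$\\
\hline
\end{tabular}
\caption{\label{tab}Approximating the least probability of never returning home, for independent beliefs with precision $\alpha=n^\nu$ and boundedly many transitions per state. Impossibility holds for every $\eps>0$. It assumes $0<\nu<2$ and $\mathrm P\ne\mathrm{PSPACE}$ in the first row, and $0<\nu<1$ and $\mathrm P\ne\mathrm{NP}$ in the second.}
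\end{table}

Later work on safe exploration has obtained guarantees from regularity assumptions that let a certified region grow \citep{TBK16,RNK21}, or has estimated risk over a bounded number of steps under Dirichlet beliefs \citep{Mitta23}. \citet{KN09} showed that the mean MDP is nearly Bayes-optimal once counts exceed a polynomial in the horizon. Our thresholds involve no horizon. On the side of hardness, \citet{CDRS25} proved that reaching a target with probability arbitrarily close to one in every MDP of a given list is PSPACE-complete, and \citet{BR26} study such lists under a prior. These beliefs are in general strongly correlated. The closest result we know for independent uncertainty is the PSPACE-hardness of the Canadian traveller problem \citep{FSBW13}. There the gap is exponentially small, and a single observation reveals an uncertain edge completely.

Our positive results build on a classical fact: the sensitivity of a Markov chain to \emph{relative} errors depends only on its number of states \citep{FW84,OC93}. \citet{Solan03} and \citet{Chat12} extended this to stochastic games, and related multiplicative estimates underlie horizon-free learning \citep{LWY21}. That relative errors well below $1/n$ are harmless is therefore known. What we add on this side is the treatment of a belief, with no additive error in the risk, together with the safety constraint and unobserved crashes. The main new point is that no efficient algorithm can make do with polynomially less precision. Our gadgets borrow from random walks in random environments \citep{Sinai82}, and our amplification follows the idea of \citet{MS56}.

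\section{Notation and Assumptions}

The MDP has $n$ states, one of which is the home state $s_0$. Every state has a nonempty finite set of actions. The set of possible transitions $(s,a,s')$ is known, and $d\ge2$ bounds the number of transitions out of any state, summed over its actions. A \emph{belief} $\beta$ is a distribution over transition measures $P$ under which exactly these transitions have positive probability. The measure $P$ is drawn once and is not revealed. The \emph{mean MDP} has transition measure $p=\E_\beta[P]$. Algorithms receive $p$ and all other parameters as rational numbers. Policies may randomize and use the whole history, so they can learn. A \emph{stationary} policy may randomize but uses only the current state.

For a transition $f$, put $X_f=P_f/p_f$. We say that $\beta$ has \emph{precision} $\alpha$ if
\begin{equation}\label{eq:prec}
\E_\beta[X_f^k]\le\exp(2k^2/\alpha)\qquad\text{for all transitions $f$ and all integers $|k|\le\alpha/2$.}
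\end{equation}
Thus relative errors are of order at most $1/\sqrt\alpha$. The condition places no restriction on correlations. We call $\beta$ \emph{independent} if the transition probabilities at different states are independent.

In a \emph{Dirichlet belief} the rows $P_{s,a,\cdot}$ are independent, and each is either known or Dirichlet distributed. The Dirichlet parameters are called counts. If all counts are at least $\alpha$, the belief has precision $\alpha$. Indeed, for a count $c\ge\alpha$ in a row of total $C$, and $1\le k\le\alpha/2$,
\[
\E[X_f^k]=\prod_{i=0}^{k-1}\frac{1+i/c}{1+i/C}\le e^{k^2/(2\alpha)},\qquad
\E[X_f^{-k}]=\prod_{i=1}^{k}\frac{1-i/C}{1-i/c}\le e^{k(k+1)/\alpha}.
\]
A \emph{coin} is an action with two successors whose counts both equal the integer $\alpha$. An \emph{$\alpha$-coin belief} is a Dirichlet belief with at most two actions per state, each of them deterministic or a coin.

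\section{Problem Formulation}

\subsection{The Explorer's Objective}

The explorer starts at $s_0$ and follows an outbound policy. It is given a discount $0<\gamma<1$ and a fixed function $\xi_{s,a}\ge0$, which combines rewards and exploration bonuses. Its \emph{value} is
\[
\E_\beta\,\E^P\sum_{t\ge0}\gamma^t\xi_{S_t,A_t}.
\]
\citet{MA12} evaluate this sum in the mean MDP. We evaluate it under the belief, so that a competing policy is credited with whatever it gains by learning.

\subsection{Safety and Its Complexity}

The explorer is recalled without warning at an independent time $T$ with $\Pr(T=t)=(1-\gamma)\gamma^t$ for $t\ge0$. It then switches to a return policy, which may use everything seen so far. The explorer is \emph{$\delta$-safe} if, with probability at least $\delta$ under the belief, it is at $s_0$ at some time $t\ge T$.

The heart of this constraint is the return problem. The \emph{risk} $\rho^P(s,\pi)$ is the probability that policy $\pi$, started at $s$, never visits $s_0$. We write
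\[
\rho^\beta(s,\pi)=\E_\beta[\rho^P(s,\pi)],\qquad
\rho^\beta_*(s)=\inf_\pi\rho^\beta(s,\pi),\qquad
\rho^P_*(s)=\inf_\pi\rho^P(s,\pi).
\]
In a known MDP, one deterministic stationary policy attains $\rho^P_*(s)$ for all $s$, and it can be found in polynomial time \citep[Section 10.6]{BK08}. A small amount of uncertainty changes this completely. The proofs of all theorems are in the appendix.

\begin{theorem}\label{th:hard}
Consider $\alpha$-coin beliefs on $n$ states, with a given starting state $s$.
\begin{enumerate}
\item[(a)] Fix $0<\nu<2$ and $0<b<1-\nu/2$. There is $c>0$ such that, unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm distinguishes
\[
\rho^\beta_*(s)\le e^{-n^b}\qquad\text{from}\qquad\rho^\beta_*(s)\ge1-e^{-n^c}
\]
on instances with $\alpha\ge n^\nu$.
\item[(b)] Fix $0<\nu<1$ and $0<b<1-\nu$. There is $c>0$ such that, on instances with $\alpha\ge n^\nu$, it is NP-hard to distinguish the case that some deterministic stationary policy has risk at most $e^{-n^b}$ from the case $\rho^\beta_*(s)\ge1-e^{-n^c}$.
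\item[(c)] There is a constant $C$ such that, under the exponential time hypothesis, no polynomial-time algorithm distinguishes $\rho^\beta_*(s)\le1/3$ from $\rho^\beta_*(s)\ge2/3$ on instances with $\alpha\ge n^2/(\log_2 n)^C$.
\end{enumerate}
\end{theorem}

An \emph{idle action} is an action at $s_0$ that is known to stay there. With an idle action a safe explorer always exists, but the best safe value cannot be approximated within any constant factor.

\begin{corollary}\label{cor:hard}
Fix $0<\nu<2$, $3/4<\delta<1$ and $\gamma=1/2$. Unless $\mathrm P=\mathrm{PSPACE}$, no polynomial-time algorithm distinguishes whether the best value of a $\delta$-safe explorer is at least $1$ or at most $4(1-\delta)$, for $\alpha$-coin beliefs with $\alpha\ge n^\nu$ and an idle action.
\end{corollary}

\subsection{Three Examples}\label{sec:examples}

First, a correction that is charged at every step can require exponentially large counts. Put $n-1$ coins in a row, where heads moves on, tails goes back to the first coin, and the last head leads home. The risk is zero. The correction of \citet{MA12} subtracts the mean absolute deviation of a coin, which is $\Theta(\alpha^{-1/2})$, for each of the $2^n-2$ steps expected in the mean MDP. It certifies no positive return probability from the first coin until $\alpha=\Omega(4^n)$.

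Second, the mean MDP can be badly wrong when counts are a small multiple of $n$. A \emph{switch} of length $K$ consists of an entrance coin that selects one of two rows of $K$ coins. Tossing $K$ heads along a row leads to that row's exit, and any tail leads back to the entrance. Let $w$ be the probability of the second exit given $P$. Lemma~\ref{lem:switch} shows that $w$ is symmetric about $1/2$ and that $\E[w(1-w)]\le\sqrt{\alpha/K}$. A long switch therefore gives the same answer almost every time. Take $K=\lceil\alpha/\eps^4\rceil$ and send the first exit home. At the second exit, crash with probability $\eps$ and otherwise try again. The risk in the mean MDP is below $\eps$, but the return probability under the belief is
\[
\E\Big[\frac{1-w}{1-w+\eps w}\Big]\le\Pr(w\le\tfrac12)+\frac4\eps\E[w(1-w)]\le\frac12+4\eps .
\]

Third, learning still matters at much larger counts. A \emph{ladder} has rungs $0,\dots,2K$. Each interior rung offers a choice between two coins, either of which moves up on heads and down on tails. A \emph{pass} starts at $K$ and ends at $2K$ or at $0$, and in the latter case it \emph{fails}. Let $K$ be somewhat larger than $\sqrt\alpha$. The first pass fails with probability at least $1/4$ under every policy. Practice, however, reveals which coins are better. This gives an upward drift of order $1/\sqrt\alpha$, and failure becomes exponentially unlikely in $K/\sqrt\alpha$ (Lemma~\ref{lem:ladder}).

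Either gadget can be made into a passage that is risky the first time and almost free the second time. Choosing which of many such passages to enter is the hard problem behind Theorem~\ref{th:hard}. A switch needs about $\alpha$ states and a ladder about $\sqrt\alpha$, which explains the two thresholds.

\section{Guaranteed Safe, Nearly Optimal Exploration}

We now show that the problem becomes easy when there is no room for these gadgets. For a belief of precision $\alpha$, put
\[
\lambda=8n\sqrt{\frac{\ln d}{\alpha}},\qquad
\kappa=\begin{cases}8n/\alpha&\text{if the belief is independent,}\\ 8n^2/\alpha&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{th:mean}
Let $\beta$ have precision $\alpha\ge16\ln d$. If $\beta$ is not independent, assume also $\alpha\ge8n$. Then for every state $s$:
\begin{enumerate}
\item[(a)] every stationary policy $\pi$ satisfies $e^{-\kappa}\rho^p(s,\pi)\le\rho^\beta(s,\pi)\le e^{\kappa}\rho^p(s,\pi)$;
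\item[(b)] $\rho^\beta_*(s)\ge\E_\beta[\rho^P_*(s)]\ge e^{-\lambda}\rho^p_*(s)$.
\end{enumerate}
In particular, an optimal stationary return policy of the mean MDP has risk within a factor $e^{\kappa+\lambda}$ of the best policy, and within $e^{2\kappa}$ of the best stationary policy.
\end{theorem}

For $0<\eps\le1$, the factor $e^{\kappa+\lambda}$ is at most $1+\eps$ once $\alpha\ge400\,n^2\ln d/\eps^2$. The guarantee is multiplicative, so it remains informative for very small risks. Theorems~\ref{th:hard} and~\ref{th:mean} together give Table~\ref{tab}.

It would be unreasonable to ask that every way of crashing be observed $n^2$ times. For a Dirichlet belief and a chosen $\alpha$, call a transition \emph{rare} if its count is below $\alpha$. Let $\beta'$ be the belief obtained by redirecting all rare transitions to a new absorbing state, and let $p'$ be its mean. Then $\rho^{\beta'}_*(s)$ is the least probability that a policy either does not return or takes a rare transition on the way.

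\begin{theorem}\label{th:rare}
Let $\beta$ be a Dirichlet belief with all counts at least $1$. Choose any $\alpha\ge16\ln d$, and let $\hat\pi$ be an optimal stationary return policy for $p'$. Then, with $\kappa=8n/\alpha$,
\[
\rho^\beta(s,\hat\pi)\le e^\kappa\rho^{p'}_*(s)\le(1+1/e)\,e^{\kappa+\lambda}\rho^{\beta'}_*(s).
\]
If rare transitions lead only to states from which home is unreachable, then $\rho^{\beta'}_*(s)=\rho^\beta_*(s)$.
\end{theorem}

We return to the full exploration problem. As in \citet{MA12}, the return policy is computed first and the outbound policy second. The change is that we charge nothing per step and instead shrink the risk budget once.

\paragraph{Step one:} compute $\rho^p_*$ and an optimal stationary return policy in the mean MDP.

\paragraph{Step two:} for a risk budget $z\ge0$, solve the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
B(z)=\max_{x\ge0}\ &\sum_{s,a}x_{s,a}\xi_{s,a}\\
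\text{s.t.}\ &\sum_a x_{s',a}=1_{s'=s_0}+\gamma\sum_{s,a}x_{s,a}p_{s,a,s'}\quad\text{for all }s',\\
&(1-\gamma)\sum_{s,a}x_{s,a}\rho^p_*(s)\le z.
\end{aligned}
\end{equation}
The nonnegative solutions of the equalities are exactly the discounted occupation measures of policies in the mean MDP. Each is realized by the stationary policy that chooses actions in proportion to $x_{s,a}$ \citep[Chapter 3]{Altman99}.

\begin{algorithm}[t]
\caption{Safe exploration with a precise belief}\label{alg}
\begin{algorithmic}
\REQUIRE mean $p$, precision $\alpha$, bonus $\xi$, discount $\gamma$, safety level $\delta$
\STATE $\rho^p_*,\pi_r\leftarrow$ least risks and an optimal stationary return policy for $p$
\STATE $z\leftarrow(1-32n^2/\alpha)(1-\delta)$
\STATE $x\leftarrow$ an optimal solution of \eqref{eq:lp} with budget $z$
\STATE choose actions in proportion to $x_{s,a}$ until recalled, then follow $\pi_r$
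\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:explore}
Let $0<\delta<1$ and $0<\eps\le1$. Suppose that there is an idle action and that the belief, which may be arbitrarily correlated, has precision
\[
\alpha\ge\frac{1000\,n^2}{\eps^2}\ln\frac{d}{1-\delta}.
\]
Then, for every $\gamma$ and every fixed $\xi\ge0$, Algorithm~\ref{alg} computes a $\delta$-safe explorer in polynomial time. Its value is at least $1-\eps$ times that of every $\delta$-safe explorer.
\end{theorem}

The competitor is held to the same safety level as the algorithm, and the required precision does not depend on $\gamma$. By Corollary~\ref{cor:hard}, no polynomial-time algorithm can determine the best safe value to this accuracy with $n^2$ replaced by a smaller power of $n$, unless $\mathrm P=\mathrm{PSPACE}$.

\section{Discussion}

For independent beliefs the results describe three regimes. With counts well below $n$, the mean MDP can misjudge even a fixed stationary policy. Between $n$ and $n^2$ it judges every stationary policy correctly, but a policy that learns can be far safer, and recognizing when this happens is intractable. Well above $n^2$, even being told the true dynamics would barely reduce the risk.

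Several restrictions remain.
\begin{itemize}
\item The thresholds concern the worst case. Our hard instances allow exponentially long return times, and a short deadline may permit smaller counts.
\item Parts (a) and (c) of Theorem~\ref{th:hard} use Turing reductions, because the assumed algorithm is also used to calibrate a gadget.
\item The guarantees of Theorem~\ref{th:explore} concern one excursion with a fixed bonus. We do not analyze repeated replanning.
\item Theorem~\ref{th:rare} charges the competitor for all rare transitions, including harmless ones. We do not claim that its constant $1+1/e$ is optimal.
\end{itemize}

\newpage
\section*{Appendix}

\subsection*{Proof of Theorem~\ref{th:hard}.}

We first analyze the two gadgets of Section~\ref{sec:examples}. We then turn them into passages that are risky only once, use these to encode a formula with an inverse polynomial gap, and amplify the gap.

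\subsubsection*{The two gadgets}

\begin{lemma}\label{lem:switch}
In a switch of length $K$, the variables $w$ and $1-w$ have the same continuous distribution, and $\E[w(1-w)]\le\sqrt{\alpha/K}$.
\end{lemma}

\begin{proof}
Let $\theta_0$ be the probability that the entrance selects the second row. Let $\theta_i'$ and $\theta_i$ be the probabilities of heads in the first and second rows. Then
\[
Z:=\ln\frac{w}{1-w}=\ln\frac{\theta_0}{1-\theta_0}+\sum_{i=1}^K(\ln\theta_i-\ln\theta_i'),
\]
which is symmetric about zero. The densities of $\ln\theta_i$ and $\ln(\theta_0/(1-\theta_0))$ are proportional to $e^{\alpha y}(1-e^y)^{\alpha-1}$ on $y<0$ and to $e^{\alpha y}(1+e^y)^{-2\alpha}$. Both are log-concave, so the density of $Z$ is log-concave. Also $\mathrm{Var}(\ln\theta_i)=\sum_{l=\alpha}^{2\alpha-1}l^{-2}\ge1/(2\alpha)$, so $\mathrm{Var}(Z)\ge K/\alpha$. A log-concave density on the line is bounded by the inverse of its standard deviation \citep[Lemma 5.5]{LV07}. Finally $w(1-w)=e^Z/(1+e^Z)^2$, and the function $e^y/(1+e^y)^2$ has integral one.
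\end{proof}

For a policy that makes an unending sequence of passes through one ladder, let $F_t$ be the number of failures among the first $t$ passes.

\begin{lemma}\label{lem:ladder}
Let $\alpha\ge20000$ and $K^3\le\alpha^2/32$.
\begin{enumerate}
\item[(i)] Under every policy, the first pass fails with probability at least $1/4$.
\item[(ii)] Some policy has $\E[F_t]\le\alpha+3Kt\exp(-K/(8\sqrt\alpha))$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Generate the infinite sequence of tosses of each coin in advance. For a given coin, let $D_i$ be the number of heads minus the number of tails among its first $i$ tosses.

(i) We compare the law of the first pass under the belief with its law when all coins are fair, using the same policy. Under the belief, a coin that has been tossed $i$ times next shows heads with probability $(1+y)/2$, where $y=D_i/(2\alpha+i)$. The relative entropy of a fair toss with respect to this toss is
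\[
-\tfrac12\ln(1-y^2)\le\frac{y^2}{2(1-y^2)}=\frac{D_i^2}{2((2\alpha+i)^2-D_i^2)}\le\frac{D_i^2}{8\alpha^2}.
\]
With fair coins the position is a simple random walk, whatever the policy. From rung $l$ it reaches an end before coming back with probability $\frac12(\frac1l+\frac1{2K-l})\ge1/K$. So a given coin is tossed more than $i$ times with probability at most $(1-1/K)^i$. Moreover $\E[D_i^4]\le3i^2$ for a fair coin. There are fewer than $4K$ coins. By the chain rule and Cauchy--Schwarz, the relative entropy of the pass, truncated at any finite time, is at most
\[
\frac{4K}{8\alpha^2}\sum_{i\ge0}\sqrt3\,i\,(1-1/K)^{i/2}\le\frac{4K}{8\alpha^2}\sqrt3\,(2K)^2\le\frac18.
\]
By Pinsker's inequality the total variation distance is at most $1/4$. With fair coins the pass fails with probability $1/2$.

(ii) Use the first coin at every rung until $\alpha$ passes have failed. A failed pass visits all of the rungs $1,\dots,K$, so by then each of their first coins has been tossed at least $\alpha$ times. From then on, keep the first coin at a rung $l\le K$ if it has $D_\alpha\ge1$. At all other rungs use the second coin. This selection is defined from the toss sequences even if the training never ends.

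Let $\theta_l$ be the probability of heads for the selected coin at rung $l$, and put $o_l=(1-\theta_l)/\theta_l$. The $o_l$ are independent. For $l>K$ we have $\E[o_l]=1+1/(\alpha-1)$. For $l\le K$, if the first coin shows $H$ heads in $\alpha$ tosses and is kept, the conditional mean of $o_l$ is
\[
\frac{2\alpha-H}{\alpha+H-1}=1-\frac{D_\alpha-1}{\alpha+H-1}\le1-\frac{D_\alpha-1}{2\alpha}.
\]
Under the belief, $|D_i|$ moves away from zero with conditional probability at least $1/2$. It therefore stochastically dominates the absolute value of a simple random walk. The second and fourth moments of that walk and H\"older's inequality give $\E|D_\alpha|\ge\sqrt{\alpha/3}$. By symmetry $\E[(D_\alpha-1)_+]\ge\sqrt{\alpha/12}-1$. Hence, for $l\le K$,
\[
\E[o_l]\le1+\frac1{\alpha-1}-\frac{\sqrt{\alpha/12}-1}{2\alpha}\le1-\frac1{8\sqrt\alpha}.
\]
By the gambler's ruin formula, a pass that uses the selected coins fails with probability
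\[
\frac{\sum_{l=K}^{2K-1}o_1\cdots o_l}{1+\sum_{l=1}^{2K-1}o_1\cdots o_l}\le\sum_{l=K}^{2K-1}o_1\cdots o_l .
\]
Since $K\le\alpha-1$, the right side has mean at most $3K\exp(-K/(8\sqrt\alpha))$. This bounds the probability that any given pass comes after the training and fails. The training itself has at most $\alpha$ failures.
\end{proof}

\subsubsection*{Passages that are risky only once}

From now on $m$ is a sufficiently large power of two, $\zeta=m^{-7}$, and $\alpha$ is a perfect square with
\[
m^{100}\le\alpha\le2^{m/2}.
\]
We temporarily allow \emph{lotteries}. A lottery is an action that \emph{fires}, taking the first of its two successors, with a known probability $2^{-i}$, where $0\le i\le m^9$.

A \emph{cell} is a piece of an MDP with one entrance and two exits, onward and crash. Under every policy it is left almost surely, and at most one lottery fires during each use. Let $u$ be the supremum over policies of the probability of surviving the first use. Let $u_2\le u$ be the corresponding supremum for surviving both of the first two uses. The cell is \emph{good} if
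\[
\frac1{8m}\le1-u\le\frac1m\qquad\text{and}\qquad u-u_2\le6\zeta.
\]

\begin{lemma}\label{lem:switchcell}
There is an explicit good cell with $u=1-1/m$, one action per state, no lotteries, and $O(\alpha m^{16}\log m)$ states.
\end{lemma}

\begin{proof}
Put $\log_2m$ switches of length $\alpha m^{16}$ in sequence. Every first exit leads onward. Every second exit leads to the next switch, or to the crash if there is none. Given $P$, a use crashes with probability $W=\prod_iw_i$. By Lemma~\ref{lem:switch}, $1-u=\E[W]=1/m$ and
\[
u-u_2=\E[W(1-W)]\le\sum_i\E[w_i(1-w_i)]\le m^{-8}\log_2m\le\zeta.\qedhere
\]
\end{proof}

For ladders we do not know the optimal way to learn, so we use a family of cells. Let $K=8m^{10}\sqrt\alpha$, which satisfies the hypothesis of Lemma~\ref{lem:ladder}. For $0\le j\le m$ and $0\le k\le m^8$, the cell $\mathcal C_{j,k}$ repeats the following steps:
\begin{enumerate}
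\item make a pass through the ladder;
\item if the pass failed, crash with probability $2^{-j}$;
\item leave through the onward exit with probability $2^{-mk}$.
\end{enumerate}
Write $u(j,k)$ for the value of $u$ in this cell.

\begin{lemma}\label{lem:laddercell}
Given estimates of all $u(j,k)$ with error at most $\zeta$, one can find a good cell $\mathcal C_{j,k}$ in polynomial time.
\end{lemma}

\begin{proof}
Let $\tau_k$ be an independent geometric variable on $\{1,2,\dots\}$ with mean $2^{mk}$. Then
\[
u(j,k)=\sup_\pi\E\big[(1-2^{-j})^{F_{\tau_k}}\big],
\]
where $\pi$ ranges over policies for an unending sequence of passes and $0^0=1$. So $u(j,k)$ is nondecreasing in $j$ and nonincreasing in $k$. Concavity of $h\mapsto1-(1-h)^F$ gives
\begin{equation}\label{eq:double}
1-u(j-1,k)\le2\,(1-u(j,k)).
\end{equation}
Lemma~\ref{lem:ladder}(i) gives $1-u(0,k)\ge1/4$, and Lemma~\ref{lem:ladder}(ii) gives
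\[
1-u(m,k)\le2^{-m}\big(\alpha+3K\,2^{m^9}e^{-m^{10}}\big)\le\frac1{2m}.
\]
Let $j(k)$ be the least $j$ with $1-u(j,k)\le1/(2m)$. It lies in $\{1,\dots,m\}$ and is nondecreasing in $k$. By \eqref{eq:double}, $1-u(j(k),k)>1/(4m)$. The function $j(k)$ is constant on some $m^7+1$ consecutive values of $k$, and over these values $u$ decreases by at most one. Hence there is a pair $(j,k)$ with
\[
\frac1{4m}\le1-u(j,k)\le\frac1{2m}\qquad\text{and}\qquad u(j,k)-u(j,k+1)\le\zeta.
\]

We can therefore find a pair whose estimates satisfy the first condition up to $\zeta$, and the second with $3\zeta$ in place of $\zeta$. For this pair, $1/(8m)\le1-u(j,k)\le1/m$ and $u(j,k)-u(j,k+1)\le5\zeta$. Without crashes, two uses of $\mathcal C_{j,k}$ consist of $\tau_k+\tau_k'$ passes, where $\tau_k'$ is an independent copy of $\tau_k$. We have
\[
\Pr(\tau_{k+1}<\tau_k+\tau_k')\le2^{-m(k+1)}\E[\tau_k+\tau_k']=2^{1-m}.
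\]
Running a policy for $\mathcal C_{j,k+1}$ across both uses shows that $u_2\ge u(j,k+1)-2^{1-m}\ge u(j,k)-6\zeta$.
\end{proof}

\subsubsection*{Encoding a formula}

Consider a 3CNF formula with $m$ variables and $m$ clauses, in which each variable is labeled \emph{chosen} or \emph{random}. The variables are assigned in order. A random variable gets a fair bit, and a chosen variable is set by a player who has seen the earlier values. It is PSPACE-hard to distinguish formulas that the player can satisfy with probability one from those that no strategy satisfies with probability above $1/2$. This follows from the public-coin protocol with perfect completeness of \citet{Shamir92}, on writing the verifier's test as a 3CNF formula with additional chosen variables at the end; see also \citet{CFLS97}. Unused variables and repeated clauses bring both sizes to a power of two.

Let $v$ be the least expected fraction of violated clauses. It is thus PSPACE-hard to distinguish $v=0$ from $v\ge1/(2m)$. When all variables are chosen, this is 3SAT. Let $\ell$ be the number of random variables, and put
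\[
\eta=m^{-3},\qquad g(y)=y^m\Big[1-\eta+\eta\Big(\frac{1+y}2\Big)^{\ell}\Big].
\]
The function $g$ is $2m$-Lipschitz on $[0,1]$.

An \emph{instance} is an MDP built from coins, lotteries and deterministic actions, with at most two actions per state. It has a starting state $s$, and under every policy it ends almost surely in one of two absorbing states, home and crash. We write $V=1-\rho^\beta_*(s)$ for its best return probability.

\begin{lemma}\label{lem:formula}
From a formula and a good cell one can construct in polynomial time an instance with $O(m^2)$ copies of the cell and $O(m^2)$ other states. Under every policy the expected number of firings is $O(m)$, and
\[
v=0\ \Longrightarrow\ V\ge g(u)-13m^{-6},\qquad
v\ge\frac1{2m}\ \Longrightarrow\ V\le g(u)-\frac{m^{-5}}{128}.
\]
If $\ell=0$ and the cell has one action per state, a deterministic stationary policy achieves the first bound.
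\end{lemma}

\begin{proof}
Take an independent copy of the cell for each of the $2m$ literals. At station $i$, the agent enters the cell of one of the two literals of variable $i$. The agent picks the literal if the variable is chosen, and a fair lottery picks it otherwise. Both cells lead onward to station $i+1$. The start is station $1$.

At station $m+1$ the agent goes home with probability $1-\eta$, and is \emph{tested} otherwise. In a test, a tree of fair lotteries picks a uniform clause, and the agent picks one of its literals by at most two binary choices. If this literal belongs to variable $i$, the agent takes a detour with one stage for each random variable among the first $i$. In each stage a fair lottery decides whether it must cross a cell that is private to this stage. The detour ends at the entrance of the literal's cell, from which the agent continues to station $i+1$ as before. Station $m+1$ is visited at most twice in expectation, which gives the bound on firings.

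Suppose that $v=0$. Follow a strategy that always satisfies the formula. When tested, pick a true literal and then repeat the earlier values of the chosen variables. In each cell, follow a policy that depends only on that cell's history and survives two uses with probability arbitrarily close to $u_2$. Until the second arrival at station $m+1$, no cell is used more than twice. The route meets $m$ distinct cells before the first arrival. If there is a test, it then meets $\ell$ fair lotteries, in the detour and at the later stations, each of which leads to an unused cell with probability $1/2$. The cells are independent of each other and of the route, so
\[
V\ge u_2^m\Big[1-\eta+\eta(1-\eta)\Big(\frac{1+u_2}2\Big)^\ell\Big]\ge g(u_2)-\eta^2\ge g(u)-13m^{-6}.
\]
If $\ell=0$ and the cells offer no choices, this policy can be taken deterministic and stationary.

For the upper bound, fix any policy. When a cell is first entered, its parameters are independent of the history, so the conditional probability of surviving that use is at most $u$. Modify the process by pardoning some crashes, that is, by sending the agent onward instead. In a first use, pardon just often enough to make the conditional survival probability exactly $u$. In later uses, always pardon. Extend the policy arbitrarily after a pardon. The return probability does not decrease.

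Now station $m+1$ is reached with probability $u^m$. Since the survival probabilities do not depend on the history, conditioning on this event leaves each random variable fair and independent of the past. The assignment is therefore produced by a randomized strategy of the player, and a test picks a violated clause with probability at least $v$. After the test, each of the $\ell$ lotteries above contributes a factor $(1+u)/2$ to the probability of reaching station $m+1$ again. A violated clause forces one more unused cell, which contributes a factor $u$. All other factors are at most one. Hence
\[
V\le u^m\Big[1-\eta+\eta\Big(\frac{1+u}2\Big)^\ell\big(1-(1-u)v\big)\Big].
\]
The claim follows from $u^m\ge1/4$, $((1+u)/2)^\ell\ge1/2$ and $(1-u)v\ge1/(16m^2)$.
\end{proof}

\subsubsection*{Removing the lotteries and amplifying}

\begin{lemma}\label{lem:lottery}
Consider an instance with $O(m^2)$ lotteries and $O(m)$ expected firings under every policy. Replace each lottery of probability $2^{-i}$ by a row of $i$ new coins, which fires if all of them show heads. This changes $V$ by at most $\zeta/2$. The same holds for the return probability of each policy of the original instance.
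\end{lemma}

\begin{proof}
There are $O(m^{11})$ new coins. By Chebyshev's inequality, all their probabilities $\theta$ satisfy $|2\theta-1|\le\alpha^{-1/4}$, except with probability $O(m^{11}\alpha^{-1/2})$. Fix such values. Each firing probability then has relative error at most $2m^9\alpha^{-1/4}\le2m^{-16}$.

Treat the rows as single steps, and couple the original and perturbed instances under a common policy. A draw with original firing probability $q$ separates them with probability at most $2m^{-16}q$. The expected sum of $q$ over all draws in the original instance is the expected number of firings. So the return probabilities differ by $O(m^{-15})$. This proves the statement about policies, and shows that $V$ cannot fall by more than $\zeta/2$.

For the other direction, reveal the parameters of the new coins to the agent, which can only help it. Given these parameters and the outcome of a row, the path inside the row is noise that the agent could generate itself. Its best return probability is then that of the perturbed instance with single steps, to which the coupling applies.
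\end{proof}

\begin{lemma}\label{lem:amplify}
Given an instance without lotteries on $n_0$ states, a rational threshold $t$ and an integer $J\ge1$, one can construct an instance without lotteries on $O(Jm^{30}n_0)$ states whose least risk is at most $e^{-mJ}$ if $V\ge t+\zeta/4$, and at least $1-Je^{-m}$ if $V\le t-\zeta/4$. If a deterministic stationary policy of the given instance returns with probability at least $t+\zeta/4$, a policy of the same kind achieves the first bound.
\end{lemma}

\begin{proof}
Let $N=8m^{15}$. For $0\le j\le i<N$, take an independent copy of the instance, to be entered after $j$ successes in $i$ trials. Its home state counts as a success and its crash as a failure, and both lead deterministically to the appropriate next copy. The resulting block succeeds if at least $tN$ of the $N$ trials do.

Each trial uses a copy that is independent of the history, so it succeeds with conditional probability at most $V$. The agent can come arbitrarily close to $V$ in all trials independently. The best success probability of the block is therefore $\Pr(\mathrm{Bin}(N,V)\ge tN)$. By Hoeffding's inequality, in the two cases this is within $\exp(-N\zeta^2/8)=e^{-m}$ of one and of zero.

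Now put $J$ independent blocks in sequence. Success in any block leads home. Failure leads to the next block, or to the crash after the last one. This gives both bounds. For the last claim, use the given policy in every copy.
\end{proof}

\subsubsection*{Conclusion}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
(a) We use two kinds of instance: a single cell $\mathcal C_{j,k}$ whose onward exit is home, and the instance of Lemma~\ref{lem:formula} built from such a cell. After Lemma~\ref{lem:lottery}, each has $O(m^{12}\sqrt\alpha)$ states. After Lemma~\ref{lem:amplify}, each has at most $Jm^{43}\sqrt\alpha$ states. Put
\[
\alpha=m^{2M},\qquad n=\lfloor\alpha^{1/\nu}\rfloor,\qquad J=\big\lfloor n/(m^{43}\sqrt\alpha)\big\rfloor,
\]
where the integer constant $M\ge50$ satisfies $1-\nu/2-43\nu/(2M)>b$. Pad with unreachable states to exactly $n$ states. The result is an $\alpha$-coin belief with $\alpha\ge n^\nu$, of size polynomial in $m$. For large $m$ we have $J\ge n^b$ and $Je^{-m}\le e^{-\sqrt m}\le e^{-n^c}$, where $c=\nu/(4M)$. The two cases of Lemma~\ref{lem:amplify} thus imply the two cases of the theorem.

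Suppose that a polynomial-time algorithm distinguishes these cases. Run it for all thresholds $t\in[0,1]$ that are multiples of $\zeta/4$. Take the largest $t$ for which it reports low risk, or zero if there is none. Its answer is correct whenever $t$ is at least $\zeta/4$ away from the best return probability, so this estimates that probability within $\zeta/2$. By Lemma~\ref{lem:lottery}, we can estimate $V$ within $\zeta$ for both kinds of instance, in time polynomial in $m$.

Given a formula, first estimate all $u(j,k)$. Lemma~\ref{lem:laddercell} yields a good cell, with an estimate $\hat u$ of its $u$. Then build the instance of Lemma~\ref{lem:formula} and obtain an estimate $\hat V$. Since $g$ is $2m$-Lipschitz, $\hat V-g(\hat u)$ is within $3m^{-6}$ of $V-g(u)$. For large $m$, comparing it with $-m^{-5}/256$ distinguishes $v=0$ from $v\ge1/(2m)$. Hence $\mathrm P=\mathrm{PSPACE}$.

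(b) Start from 3SAT, so that $\ell=0$, and use the cell of Lemma~\ref{lem:switchcell}. Apply Lemmas~\ref{lem:formula}, \ref{lem:lottery} and~\ref{lem:amplify} with the explicit threshold $t=g(1-1/m)-m^{-5}/256$. The result has at most $Jm^{49}\alpha$ states. Choose $\alpha$, $n$ and $c$ as in (a), now with $J=\lfloor n/(m^{49}\alpha)\rfloor$ and $1-\nu-49\nu/(2M)>b$, and pad as before. If the formula is satisfiable, the three lemmas give a deterministic stationary policy of risk at most $e^{-n^b}$. Otherwise every policy has risk at least $1-e^{-n^c}$.

(c) Apply the procedure of (a) to 3SAT, with $\alpha=4^{\lceil\sqrt m\rceil}$, $J=1$ and $n=m^{43}\sqrt\alpha$. Then $m\le(\log_2n)^2$, so $\alpha\ge n^2/(\log_2n)^{172}$. A polynomial-time algorithm would decide formulas with $m$ variables and $m$ clauses in time $2^{O(\sqrt m)}$. By the sparsification lemma \citep{IPZ01}, the exponential time hypothesis rules out time $2^{o(m)}$.
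\end{proof}

\subsection*{Proof of Corollary~\ref{cor:hard}.}

\begin{proof}
Take a large instance from Theorem~\ref{th:hard}(a), with an exponent strictly between $\nu$ and $2$, so that one more state can be added. Its home state has an idle action. Add a second action at home, leading to a new state $s_1$. At $s_1$ the agent may wait, with bonus one, or move to the start of the instance. All other bonuses are zero.

If the least risk is at most $e^{-n^b}\le(1-\delta)/2$, it is $\delta$-safe to go to $s_1$ and wait for the recall. This has value $\gamma/(1-\gamma)=1$. In the other case, let $q$ be the probability that a $\delta$-safe explorer reaches $s_1$ by time $T$. Once there, it never sees home again with probability at least $1/2$, so $q\le2(1-\delta)$. Its value is the expected bonus collected at times $t\le T$, which is at most $q/(1-\gamma)\le4(1-\delta)$.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:mean}.}

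We use the following forest formulas \citep{FW84,PT18}. Let a finite Markov chain be stopped on a set $A$ that can be reached from every state. A \emph{forest rooted at $A$} selects one successor for each state outside $A$, without forming a cycle. Its weight is the product of the selected transition probabilities. Let $\Phi$ be the total weight of these forests. From a state $s$, the probability of stopping in $A'\subseteq A$ is $1/\Phi$ times the weight of the forests in which $s$ leads to $A'$. The expected number of visits to $s'\notin A$ is $1/\Phi$ times the weight of the forests rooted at $A\cup\{s'\}$ in which $s$ leads to $s'$.

Define
\[
Y=\prod_s\frac{\max_fX_f}{\min_fX_f},
\]
where in each factor $f$ ranges over the transitions out of $s$.

\begin{lemma}\label{lem:forest}
Fix a stationary policy. Let $Q(P)$ be either its risk from a given state or its discounted occupation of a given state-action pair. Then $Q(P)=Q(p)\,G(P)$, where $1/Y\le G\le Y$ for every $P$. Under the hypotheses of Theorem~\ref{th:mean}, $\E_\beta[G^j]\le e^{\kappa j^2}$ for $j\in\{-1,1,2\}$.
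\end{lemma}

\begin{proof}
For the risk, let $A$ consist of $s_0$ and the states from which the policy cannot reach $s_0$. This set does not depend on $P$. For the occupation, multiply $P$ by $\gamma$ and send the remaining probability to a new state, which forms $A$. Substitute $P_f=p_fX_f$ in the forest formulas and expand over actions. Then $Q$ is a ratio of polynomials in the $X_f$ with nonnegative coefficients, and every monomial has at most one factor from each state. If $Q(p)=0$, then $Q$ vanishes identically and we take $G=1$. Otherwise
\[
G=\frac{\sum_ic_iM_i}{\sum_lc'_lM'_l},
\]
where the $M_i$ and $M'_l$ are such monomials, and $c$ and $c'$ are fixed probability vectors.

At each state $\min_fX_f\le1\le\max_fX_f$, because the rows of both $P$ and $p$ sum to one. Thus every monomial lies between $\prod_s\min_fX_f$ and $\prod_s\max_fX_f$, which gives $1/Y\le G\le Y$.

By convexity, $G^j\le\sum_{i,l}c_ic'_l(M_i/M'_l)^j$. Each $(M_i/M'_l)^j$ is a product of at most $2n$ factors $X_f^{\pm j}$. H\"older's inequality and \eqref{eq:prec}, with $|k|=2n|j|$, bound its mean by $\exp(8n^2j^2/\alpha)$. If the belief is independent, the mean factorizes over states. Each state has at most two factors, and by Cauchy--Schwarz contributes at most $\exp(8j^2/\alpha)$.
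\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mean}]
Part (a) follows from $e^{-\kappa}\le1/\E[G^{-1}]\le\E[G]\le e^\kappa$.

For (b), every policy has $\rho^P(s,\pi)\ge\rho^P_*(s)$ for each $P$, which gives the first inequality. Applying Lemma~\ref{lem:forest} to a stationary policy that is optimal for $P$ gives
\begin{equation}\label{eq:clair}
\rho^P_*(s)\ge\rho^p_*(s)/Y.
\end{equation}
Let $k=\lceil\sqrt{\alpha\ln d}\,\rceil$, so that $k\le\alpha/4+1\le\alpha/2$. At each state, and for either sign,
\[
\E\max_f(\pm\ln X_f)\le\frac1k\ln\sum_f\E[X_f^{\pm k}]\le\frac{\ln d}k+\frac{2k}\alpha\le3\sqrt{\frac{\ln d}\alpha}+\frac2\alpha\le4\sqrt{\frac{\ln d}\alpha}.
\]
Hence $\E[\ln Y]\le\lambda$, and $\E[1/Y]\ge e^{-\lambda}$ by Jensen's inequality.
\end{proof}

A state whose actions are all known contributes nothing to these bounds, so it need not be counted in $n$.

\subsection*{Proof of Theorem~\ref{th:rare}.}

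\begin{proof}
Consider a row $i$ with both rare and other transitions, of total counts $c_i\ge1$ and $C_i$ respectively. Under $\beta'$ it leads to the new absorbing state with probability $\theta_i\sim\mathrm{Beta}(c_i,C_i)$. The conditional distribution over the other successors is Dirichlet with the original counts, and is independent of $\theta_i$. Let $\beta''$ be obtained from $\beta'$ by replacing every such $\theta_i$ by its mean and keeping these conditional distributions. This belief is independent, has mean $p'$, and has precision $\alpha$. We claim that every policy satisfies
\begin{equation}\label{eq:rare}
\rho^{\beta'}(s,\pi)\le\rho^{\beta''}(s,\pi)\le(1+1/e)\,\rho^{\beta'}(s,\pi).
\end{equation}

Let $\omega$ be a path that ends at its first visit to home, and suppose that it uses row $i$ exactly $N_i$ times. Let $\mu(\omega)$ be its probability when all the $\theta_i$ are set to zero. Its probabilities under $\beta'$ and $\beta''$ are $\mu(\omega)\sigma'(\omega)$ and $\mu(\omega)\sigma''(\omega)$, where
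\[
\sigma'=\prod_i\E[(1-\theta_i)^{N_i}],\qquad\sigma''=\prod_i(1+c_i/C_i)^{-N_i}.
\]
Each risk has the form $1-\sum_\omega\mu(\omega)+\sum_\omega\mu(\omega)(1-\sigma(\omega))$, with $\sum_\omega\mu(\omega)\le1$. It suffices to compare $1-\sigma'$ with $1-\sigma''$.

Jensen's inequality gives $\sigma''\le\sigma'$. Put $\Lambda=\sum_iN_ic_i/C_i$, so that $\sigma''\ge e^{-\Lambda}$. Since $c_i\ge1$,
\[
\E[(1-\theta_i)^{N_i}]=\prod_{l=0}^{N_i-1}\frac{C_i+l}{C_i+l+c_i}\le\prod_{l=0}^{N_i-1}\frac{C_i+lc_i}{C_i+(l+1)c_i}=\frac1{1+N_ic_i/C_i},
\]
and hence $\sigma'\le1/(1+\Lambda)$. The derivative of $(1+\Lambda)e^{-\Lambda}$ is at least $-1/e$, so $(1+\Lambda)e^{-\Lambda}\ge1-\Lambda/e$. Therefore
\[
1-\sigma''\le1-e^{-\Lambda}\le(1+1/e)\frac\Lambda{1+\Lambda}\le(1+1/e)(1-\sigma'),
\]
which proves \eqref{eq:rare}.

Redirecting transitions to an absorbing state cannot lower the risk. So \eqref{eq:rare} and Theorem~\ref{th:mean}, applied to $\beta''$, give
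\[
\rho^\beta(s,\hat\pi)\le\rho^{\beta''}(s,\hat\pi)\le e^\kappa\rho^{p'}_*(s)\le e^{\kappa+\lambda}\rho^{\beta''}_*(s)\le(1+1/e)\,e^{\kappa+\lambda}\rho^{\beta'}_*(s).
\]
If no path to home uses a rare transition, the redirection changes no risk.
\end{proof}

\subsection*{Proof of Theorem~\ref{th:explore}.}

\begin{proof}
Put $r=1-\delta$, $L=\ln(d/r)\ge\ln2$ and $\kappa=8n^2/\alpha$. Lemma~\ref{lem:forest} holds with this $\kappa$ whether or not the belief is independent, and $5\kappa\le0.06\,\eps$. The idle action makes \eqref{eq:lp} feasible at $z=0$. So $B$ is nonnegative, nondecreasing and concave on $[0,\infty)$, and
\begin{equation}\label{eq:concave}
B(tz)\le tB(z)\qquad\text{for }t\ge1.
\end{equation}

\emph{Safety.} Let $x^P$ be the discounted occupation measure of the algorithm's outbound policy under $P$. Given $P$, the probability of not returning is $(1-\gamma)\sum_{s,a}x^P_{s,a}\rho^P(s,\pi_r)$. By Lemma~\ref{lem:forest} and Cauchy--Schwarz, the mean of each term is at most $e^{4\kappa}$ times its value at $p$. The total is at most $e^{4\kappa}(1-4\kappa)r\le r$.

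\emph{Value of the algorithm.} By Lemma~\ref{lem:forest} and \eqref{eq:concave}, the value is at least
\[
e^{-\kappa}B((1-4\kappa)r)\ge(1-5\kappa)B(r).
\]

\emph{Value of a competitor.} Take any $\delta$-safe explorer. Given $P$, let $y^P$ be its discounted outbound occupation measure and let $r_P$ be its probability of not returning. Then $\E[r_P]\le r$ and
\[
r_P\ge(1-\gamma)\sum_{s,a}y^P_{s,a}\rho^P_*(s).
\]
Some stationary policy has occupation measure $y^P$ under $P$. By Lemma~\ref{lem:forest}, its occupation measure under $p$ is within a factor $Y$ of $y^P$ in every coordinate. By \eqref{eq:clair}, this measure is feasible in \eqref{eq:lp} with budget $Y^2r_P$. The competitor's value given $P$ is therefore at most $YB(Y^2r_P)\le Y^3B(r_P)$.

By concavity $\E[B(r_P)]\le B(r)$, and by \eqref{eq:concave} we always have $B(r_P)\le B(1)\le B(r)/r$. For an integer $q\ge2$, H\"older's inequality gives
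\[
\E[Y^3B(r_P)]\le\|Y^3\|_q\,r^{-1/q}B(r).
\]
Take $q=\lceil8L/\eps\rceil\le10L/\eps$ and $k=6nq\le\alpha/2$. The variable $Y^3$ is a product of $2n$ factors of the form $\max_fX_f^{\pm3}$. By \eqref{eq:prec}, the $2nq$-norm of each is at most $(d\,e^{2k^2/\alpha})^{3/k}$. Another application of H\"older's inequality gives
\[
\|Y^3\|_q\,r^{-1/q}\le\exp\Big(\frac Lq+\frac{72n^2q}\alpha\Big)\le\exp\Big(\frac\eps8+0.72\,\eps\Big)\le e^{0.85\eps}.
\]
The competitor's value is thus at most $e^{0.85\eps}B(r)$. Finally $(1-0.06\,\eps)\,e^{-0.85\eps}\ge1-\eps$.
\end{proof}

\end{document}
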